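# The exact parameter range for the general system of variational inequalities, and the games beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex set of dimension at least two in a real Hilbert space. The general system of variational inequalities for $\zeta_j$-inverse-strongly monotone mappings $F_j$, $j=1,2$, makes sense for all parameters $\nu_j>0$, but is customarily solved only when $a_j=\nu_j/(2\zeta_j)\le 1$. We prove that its solution set is convex for all such mappings if and only if
$$a_1a_2\le 1+c(C)(1-a_1)(1-a_2),$$
where $c(C)$ measures the angles between the normal spaces of $C$. For affine sets, non-affine boxes and balls, this says that the harmonic, geometric and arithmetic mean of $a_1,a_2$, respectively, is at most one. In this range the solutions are the fixed points of an implicitly defined nonexpansive mapping, and a hybrid steepest-descent method converges strongly whenever a solution exists. Outside it, if $C$ is a finite-dimensional polyhedron, the equilibrium set of every finite two-person game is affinely isomorphic to the solution set of such a system on a Cartesian power of $C$.

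## 1 Introduction

Fix a real Hilbert space $H$ and a nonempty closed convex set $C\subset H$ with metric projection $P_C$. A mapping $F:C\to H$ is $\zeta$-inverse-strongly monotone ($\zeta$-ism) if
$$\langle Fx-Fy,x-y\rangle\ge\zeta\|Fx-Fy\|^2,\quad\forall x,y\in C.$$
Given $\zeta_j$-ism mappings $F_j$ and numbers $\nu_j>0$, the general system of variational inequalities (GSVI) of Ceng, Wang and Yao [1] asks for $(x,y)\in C\times C$ with
$$\begin{cases}\langle \nu_1F_1y+x-y,\,z-x\rangle\ge0,&\forall z\in C,\\ \langle \nu_2F_2x+y-x,\,z-y\rangle\ge0,&\forall z\in C.\end{cases}\tag{1.1}$$
We write $\mathrm{GSVI}(C,F_1,F_2)$ for the set of these pairs. Their first components form the fixed point set $\Xi$ of
$$G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2).$$
Put $a_j=\nu_j/(2\zeta_j)$. The mapping $G$ is nonexpansive on the square $a_1,a_2\le1$.

Working inside this square, Latif et al. [2] approximate a common solution of (1.1), a mixed equilibrium problem, and several variational inequalities and fixed point problems. They also suggest an application to Nash equilibria of two-person games, without specifying the games. There is an obstruction: equilibrium sets are often disconnected, whereas fixed point sets of nonexpansive mappings are convex. This raises a question. *How far can $\nu_1,\nu_2$ be increased before (1.1) loses its convex structure, and which games can it express after that?*

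The closest results we know are the composition rules for conically averaged mappings of Bartz, Dao and Phan [3] and Giselsson and Moursi [4]. When exactly one $a_j$ exceeds one, they make a relaxation of $G$ nonexpansive if $2(a_1+a_2)-a_1a_2<3$, or if $C=H$ and $a_1a_2<1$. Elementary monotonicity arguments go somewhat further. For $a_1+a_2\le2$, the operator of (1.1) on $C\times C$ is monotone, as in Rosen's approach to games [5]. For $C=H$ and $2a_1a_2\le a_1+a_2$, the dual inclusion for $y-x$ is monotone.

In this paper we find the exact range for every $C$ of dimension at least two. We attach to $C$ a number $c(C)\in\{-1\}\cup[0,1]$ and prove that the solution set is convex for all $F_1,F_2$ precisely when
$$a_1a_2\le1+c(C)(1-a_1)(1-a_2).\tag{1.2}$$
The three classical means occur as special cases.

| Set $C$ | $c(C)$ | Condition (1.2) |
|---|---|---|
| affine | $-1$ | $2a_1a_2/(a_1+a_2)\le1$ |
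| half-space, orthant, non-affine box | $0$ | $\sqrt{a_1a_2}\le1$ |
| ball, or finite-dimensional and not polyhedral | $1$ | $(a_1+a_2)/2\le1$ |

Under (1.2), we replace $G$ by a nonexpansive mapping whose evaluation requires solving an auxiliary system involving only $P_C$. This gives strong convergence to the hierarchical solution sought in [2], whenever a common solution exists. When (1.2) fails for a polyhedron, every finite two-person game can be encoded on its powers. Thus, for polyhedra, no intermediate regime separates convexity from arbitrary finite games.

## 2 Preliminaries

From now on $\nu_j,\zeta_j>0$ are fixed. We set
$$b_j=1-a_j,\qquad \Delta(t)=1-a_1a_2+t\,b_1b_2,$$
so that (1.2) reads $\Delta(c(C))\ge0$. The mapping $F_j$ is $\zeta_j$-ism if and only if $R_j=I-2\zeta_jF_j$ is nonexpansive. System (1.1) is equivalent to
$$x=P_C(b_1y+a_1R_1y),\qquad y=P_C(b_2x+a_2R_2x).\tag{2.1}$$
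We give $H\times H$ the Hilbert norm
$$\|(x,y)\|_a^2=a_2\|x\|^2+a_1\|y\|^2 .$$

For $x\in C$, let $N_C(x)$ be the normal cone, let $E_x=N_C(x)^\perp$, and let $\Pi_x$ be the orthogonal projection onto $E_x$. Polyhedra are always finite-dimensional here. For a polyhedron, $E_x$ is the direction space of the smallest face containing $x$.

If a curve $x(\cdot)$ in $C$ is differentiable at an interior parameter $s$, then
$$x'(s)\in E_{x(s)},\tag{2.2}$$
since $\langle m,x(\cdot)\rangle$ is maximal at $s$ for each $m\in N_C(x(s))$. In particular, $y_1-y_2\in E_{(y_1+y_2)/2}$ for $y_1,y_2\in C$.

**Definition 2.1** Put $c(C)=-1$ if $C$ is affine. Otherwise, with $\sigma$ denoting the spectrum, put
$$c(C)=\sup\bigl(\{0\}\cup\{t\in(0,1):t^2\in\sigma(\Pi_x\Pi_y\Pi_x)\text{ for some }x,y\in C\}\bigr).$$

In the second case, $c(C)$ is the supremum of the cosines of the Friedrichs angles between the spaces $E_x$. Such angles between faces of polyhedra were used in [6] to bound the rate of alternating projections.

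**Lemma 2.1** *Let $c\in[-1,1]$. If $a_1,a_2>1$, then $\Delta(c)<0$. If $\Delta(c)\ge0$, then $b_1b_2<1$ and $\Delta\ge0$ on $[-1,c]$.*

*Proof* The numbers $\Delta(1)=b_1+b_2$ and $\Delta(-1)=a_1b_2+a_2b_1$ are negative if both $a_j>1$, and positive if both $a_j<1$. In the latter case $b_1b_2<1$. In all remaining cases $b_1b_2\le0$, so the affine function $\Delta$ is nonincreasing. □

**Lemma 2.2** *Suppose $0\le c=c(C)<1$, and let $x,y\in C$. Then*
$$\|\Pi_ye\|\le c\|e\|\quad\text{for } e\in E_x\cap(E_x\cap E_y)^\perp.\tag{2.3}$$
*Moreover, if $g\in E_x$, $\tilde g\in E_y$, $n\perp E_x$ and $\tilde n\perp E_y$, then*
$$|\langle g,\tilde n-n\rangle|\le(1-c^2)^{-1/2}\|g-\tilde g\|\,\|\tilde n-n\|.\tag{2.4}$$

*Proof* The spectrum of $\Pi_x\Pi_y\Pi_x$ lies in $[0,c^2]\cup\{1\}$, and its fixed space is $E_x\cap E_y$. This gives (2.3). Write $g=g_0+e$, where $g_0$ is the projection of $g$ onto $E_x\cap E_y$. Then $\langle g,\tilde n-n\rangle=\langle e,\tilde n-n\rangle$ and
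$$(1-c^2)\|e\|^2\le d(e,E_y)^2=d(g,E_y)^2\le\|g-\tilde g\|^2.\qquad\square$$

The next lemma is a special case of Zarantonello's differentiability theorem [7].

**Lemma 2.3** *If $x\in C$, $u\in E_x$ and $m\in N_C(x)$, then $P_C(x+\varepsilon(u+m))=x+\varepsilon u+o(\varepsilon)$ as $\varepsilon\downarrow0$.*

*Proof* The vector $u$ belongs to the polar of $N_C(x)$, which is the closed tangent cone. Hence $d(x+\varepsilon u,C)=o(\varepsilon)$. Let $x_\varepsilon$ be the projection in question. Since $\langle m,x+\varepsilon u-x_\varepsilon\rangle\ge0$,
$$\varepsilon^2\|m\|^2+\|x+\varepsilon u-x_\varepsilon\|^2\le\|x+\varepsilon(u+m)-x_\varepsilon\|^2\le(\varepsilon\|m\|+o(\varepsilon))^2.\qquad\square$$

**Lemma 2.4** *Suppose $b_1b_2<1$. For every $p,q\in H$ the system*
$$x=P_C(b_1y+a_1q),\qquad y=P_C(b_2x+a_2p)\tag{2.5}$$
*has a unique solution $(x,y)=:M(p,q)$. The mapping $M$ is Lipschitz, with a constant depending only on $a_1,a_2$.*

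*Proof* If $|b_1b_2|<1$, eliminate $y$ and apply the contraction principle. Otherwise $b_1b_2<0$, and (2.5) is the variational inequality on $C\times C$, in the unweighted inner product, for
$$(x,y)\mapsto\bigl(|b_2|(x-b_1y-a_1q),\ |b_1|(y-b_2x-a_2p)\bigr).$$
As $|b_2|b_1+|b_1|b_2=0$, this affine operator is strongly monotone with modulus $\min_j|b_j|$. Existence, uniqueness and Lipschitz dependence follow. □

**Lemma 2.5** (Yamada [8]) *Let $U$ be a nonexpansive self-mapping of a Hilbert space with $\mathrm{Fix}(U)\ne\emptyset$. Let $\mathbf B$ be Lipschitz and strongly monotone on the range of $U$. Suppose that $\alpha_n>0$ and*
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad(\alpha_n-\alpha_{n+1})/\alpha_{n+1}^2\to0.\tag{2.6}$$
*Then $w_{n+1}=(I-\alpha_n\mathbf B)Uw_n$ converges strongly to the unique $w^*\in\mathrm{Fix}(U)$ satisfying $\langle\mathbf Bw^*,w-w^*\rangle\ge0$ for all $w\in\mathrm{Fix}(U)$.*

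The small constant multiplying $\mathbf B$ in [8] is absorbed by rescaling $\alpha_n$ and discarding finitely many steps.

We also use three standard facts about nonexpansive self-mappings of closed convex subsets of a Hilbert space [9]. Their fixed point sets are closed and convex. They have fixed points if the subset is bounded. If finitely many of them have a common fixed point, then their average has exactly their common fixed points.

## 3 Main results

For $b_1b_2<1$, define $W:C\times C\to C\times C$ by
$$W(x,y)=M(R_2x,R_1y).$$
By (2.1), $\mathrm{Fix}(W)=\mathrm{GSVI}(C,F_1,F_2)$. Separating arbitrary nonexpansive blocks from a fixed interconnection in this way is the small-gain idea of control theory [10]. Our task is to decide when $M$ is nonexpansive.

We shall use $W$ in the scheme
$$\begin{cases}(\bar x_n,\bar y_n)=(P_Cx_n,P_Cy_n),\\ (u_n,v_n)=\tfrac12\bigl[W(\bar x_n,\bar y_n)+(V\bar x_n,\bar y_n)\bigr],\\ x_{n+1}=u_n-\alpha_nBu_n,\\ y_{n+1}=v_n-\alpha_n\lambda(v_n-Qu_n),\end{cases}\tag{3.1}$$
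where

- $V:C\to C$ is nonexpansive and represents any further constraints;
- $B:C\to H$ is Lipschitz and $\eta$-strongly monotone;
- $Q=P_C(I-\nu_2F_2)$ and $\lambda=a_2\eta/(a_1(1+2a_2)^2)$;
- $\{\alpha_n\}$ is positive and satisfies (2.6).

The first proposition shows that a gap between the angles of $C$ excludes curvature, even in infinite dimensions.

**Proposition 3.1** *Suppose $0\le c(C)<1$. Let $z:[0,1]\to H$ be Lipschitz and $x(s)=P_Cz(s)$. Then $x'(s)=\Pi_{x(s)}z'(s)$ for almost every $s$.*

*Proof* Put $n=z-x$, so that $n(s)\in N_C(x(s))$. Let $J\subset(0,1)$ be the set of full measure on which $z$ and $x$ are differentiable. By (2.2), it suffices to show that
$$g(s)=\Pi_{x(s)}n'(s),\quad s\in J,$$
vanishes outside a countable set.

We first check that $g$ has separable range. Starting from $z([0,1])$, take closed spans and adjoin images under $P_C$ countably many times. This gives a separable closed subspace $H_0\supset z([0,1])$ with $P_CH_0\subset H_0$. Let $\Pi$ be its orthogonal projection. For $y\in C$ and $h=\Pi y$,
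$$\|h-P_Ch\|^2=\langle h-P_Ch,y-P_Ch\rangle\le0,$$
so $\Pi C\subset C$. If $w\in C\cap H_0$ and $m\in N_C(w)$, then
$$\langle\Pi m,y-w\rangle=\langle m,\Pi y-w\rangle\le0,\quad\forall y\in C.$$
Thus $\Pi$ preserves $N_C(w)$ and its closed span, and hence commutes with $\Pi_w$. Since $x(s),n'(s)\in H_0$, we get $g(s)\in H_0$.

The graph of $g$ therefore has at most countably many isolated points. If $(s,g(s))$ is not isolated, there are $s_k\in J\setminus\{s\}$ with $s_k\to s$ and $g(s_k)\to g(s)$. Since $n$ is Lipschitz, (2.4) gives
$$\langle g(s),n(s_k)-n(s)\rangle=o(|s_k-s|).$$
Consequently $\|g(s)\|^2=\langle g(s),n'(s)\rangle=0$. □

**Proposition 3.2** *Suppose $c=c(C)\ge0$ and $\Delta(c)\ge0$. For $x,y\in C$, $u\in E_x$ and $v\in E_y$,*
$$a_2\|u\|^2+a_1\|v\|^2\le\frac{\|u-b_1\Pi_xv\|^2}{a_1}+\frac{\|v-b_2\Pi_yu\|^2}{a_2}.\tag{3.2}$$

*Proof* Let $X:E_y\to E_x$ be the restriction of $\Pi_x$. Its adjoint is the restriction of $\Pi_y$. The right side of (3.2) minus the left side equals
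$$\frac{\Delta(0)}{a_1}\|u\|^2+\frac{b_2^2}{a_2}\|X^*u\|^2+\frac{\Delta(0)}{a_2}\|v\|^2+\frac{b_1^2}{a_1}\|Xv\|^2-\frac{2\Delta(-1)}{a_1a_2}\langle u,Xv\rangle.\tag{3.3}$$
Take the polar decomposition $X=Z|X|$ and put $\tilde u=Z^*u$. Then
$$\|\tilde u\|\le\|u\|,\qquad X^*u=|X|\tilde u,\qquad\langle u,Xv\rangle=\langle\tilde u,|X|v\rangle.$$
By Lemma 2.1, $\Delta(0)\ge0$, so we may replace $\|u\|$ by $\|\tilde u\|$ in bounding (3.3) from below. By the spectral theorem, it remains to show that
$$\begin{pmatrix}\dfrac{\Delta(0)}{a_1}+\dfrac{t^2b_2^2}{a_2}&-\dfrac{t\Delta(-1)}{a_1a_2}\\[2mm]-\dfrac{t\Delta(-1)}{a_1a_2}&\dfrac{\Delta(0)}{a_2}+\dfrac{t^2b_1^2}{a_1}\end{pmatrix}$$
is positive semidefinite for $t\in\sigma(|X|)\subset[0,c]\cup\{1\}$. Its diagonal is nonnegative. Using $\Delta(-1)=a_1b_2+a_2b_1=\Delta(0)-b_1b_2$, we find that its determinant is
$$\frac{(1-t^2)\bigl(\Delta(0)^2-t^2b_1^2b_2^2\bigr)}{a_1a_2}=\frac{(1-t^2)\Delta(t)\Delta(-t)}{a_1a_2}.$$
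This vanishes at $t=1$ and is nonnegative on $[0,c]$ by Lemma 2.1. □

**Proposition 3.3** *If $\Delta(c(C))\ge0$, then $M$ and $W$ are nonexpansive for $\|\cdot\|_a$.*

*Proof* Both are well defined by Lemmas 2.1 and 2.4. Since $(x,y)\mapsto(R_2x,R_1y)$ is nonexpansive, it suffices to treat $M$. Let $(p,q)$ be the difference of two arguments of $M$, and $(u,v)$ the difference of their images.

*Case $c(C)=-1$.* Here $P_C$ is affine and $u,v$ are parallel to $C$. Hence $\|u-b_1v\|\le a_1\|q\|$ and $\|v-b_2u\|\le a_2\|p\|$. Expression (3.3) with $X=I$ equals $\Delta(-1)\|u-v\|^2/(a_1a_2)\ge0$. Therefore $\|(u,v)\|_a\le\|(p,q)\|_a$.

*Case $c(C)=1$.* Firm nonexpansiveness of $P_C$ gives
$$\|u\|^2+\|v\|^2-(b_1+b_2)\langle u,v\rangle\le a_1\langle u,q\rangle+a_2\langle v,p\rangle.$$
As $b_1+b_2=\Delta(1)\ge0$, the left side is at least $\frac12(a_1+a_2)(\|u\|^2+\|v\|^2)$. The right side is at most $\frac12a_1(\|u\|^2+\|q\|^2)+\frac12a_2(\|v\|^2+\|p\|^2)$. Rearranging gives the claim.

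*Case $0\le c(C)<1$.* Join the two arguments by a segment parametrized on $[0,1]$. Its image $(x(s),y(s))$ under $M$ is Lipschitz. By Proposition 3.1, almost everywhere,
$$x'=\Pi_x(b_1y'+a_1q),\qquad y'=\Pi_y(b_2x'+a_2p).$$
Thus $\|x'-b_1\Pi_xy'\|\le a_1\|q\|$ and $\|y'-b_2\Pi_yx'\|\le a_2\|p\|$. Proposition 3.2 yields $\|(x',y')\|_a\le\|(p,q)\|_a$, and integration finishes the proof. □

We turn to the failure of (1.2).

**Proposition 3.4** *Suppose $\dim C\ge2$ and $\Delta(c(C))<0$. Then there are $x_0,y_0\in C$, $u\in E_{x_0}$ and $v\in E_{y_0}$ with*
$$\|u-b_1\Pi_{x_0}v\|<a_1\|v\|,\qquad\|v-b_2\Pi_{y_0}u\|<a_2\|u\|.\tag{3.4}$$

*Proof* We begin with a scalar observation. Let $t\in\{-1\}\cup[0,1)$ satisfy $\Delta(t)<0$, and put $l_j=a_j+tb_j$. Then
$$l_1l_2-1=-(1-t)\Delta(t)>0.$$
Since $l_j>t\ge-1$, both $l_j$ exceed $t^+=\max\{t,0\}$. Products of numbers from $(t^+,l_1)$ and $(t^+,l_2)$ fill an interval containing $1$. Also $(t^+,l_j)\subset(tb_j-a_j,tb_j+a_j)$. Hence some $\gamma>0$ satisfies
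$$|\gamma-tb_1|<a_1,\qquad|1-tb_2\gamma|<a_2\gamma.$$
It follows that $u=\gamma e$, $v=f$ satisfy (3.4) whenever $e\in E_{x_0}$ and $f\in E_{y_0}$ satisfy, exactly or with sufficiently small error,
$$\|e\|=\|f\|=1,\qquad\Pi_{x_0}f=te,\qquad\Pi_{y_0}e=tf.\tag{3.5}$$

If $C$ is affine, take $t=-1$ and $f=-e$.

If $c(C)>0$, choose $t\in(0,1)$ and $x_0,y_0$ with $\Delta(t)<0$ and $t^2\in\sigma(\Pi_{x_0}\Pi_{y_0}\Pi_{x_0})$. Take a unit approximate eigenvector $e\in E_{x_0}$ for $t^2$, and put $f=\Pi_{y_0}e/t$.

Finally, let $c(C)=0$. Choose $z\notin C$ in the closed affine hull of $C$. Choose a point of $C$ off the line through $z$ and $P_Cz$, and follow the segment from $z$ towards it until $C$ is first reached. The Lipschitz mapping $P_C$ takes different values at the ends of this path. It therefore has a nonzero derivative along the path at some interior point $w\notin C$. Put $x_0=P_Cw$. By (2.2), $E_{x_0}\ne\{0\}$.

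The nonzero normal vector $w-x_0$ lies in the closed span of $C-C$. Hence there are $y_1,y_2\in C$ with $\langle w-x_0,y_1-y_2\rangle\ne0$. For $y_0=(y_1+y_2)/2$ we obtain $E_{y_0}\not\subset E_{x_0}$. By (2.3) with $c=0$, there is a unit vector $f\in E_{y_0}\cap E_{x_0}^\perp$. For the same reason, some unit vector $e\in E_{x_0}$ is either orthogonal to $E_{y_0}$ or contained in it.

In the first case, (3.5) holds with $t=0$. In the second, set
$$u=e,\qquad v=(b_2+a_2\cos\varphi)e+a_2\sin\varphi\,f,\qquad\tau=1-\cos\varphi.$$
Then $\|v-b_2\Pi_{y_0}u\|=a_2$ and $\|v\|^2=1-2a_2b_2\tau$, so
$$a_1^2\|v\|^2-\|u-b_1\Pi_{x_0}v\|^2=-2a_1a_2\Delta(0)\tau-b_1^2a_2^2\tau^2.$$
This is positive for small $\tau>0$. Moving $v$ slightly towards $b_2u$ makes both inequalities in (3.4) strict. □

**Proposition 3.5** *Under the hypotheses of Proposition 3.4, there are $\zeta_j$-ism mappings $F_j$ for which $\mathrm{GSVI}(C,F_1,F_2)$ is not convex.*

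*Proof* Take $x_0,y_0,u,v$ as in (3.4), and note that $u,v\ne0$. Since $N_C(x)-N_C(x)$ is dense in $E_x^\perp$, there are $m_0,m_1\in N_C(x_0)$ and $n_0,n_1\in N_C(y_0)$ with
$$\|u+m_1-m_0-b_1v\|<a_1\|v\|,\qquad\|v+n_1-n_0-b_2u\|<a_2\|u\|.$$
Put
$$z_0=x_0+\varepsilon m_0,\quad z_1=x_0+\varepsilon(u+m_1),\quad w_0=y_0+\varepsilon n_0,\quad w_1=y_0+\varepsilon(v+n_1).$$
Then $P_Cz_0=x_0$ and $P_Cw_0=y_0$. By Lemma 2.3,
$$x_1:=P_Cz_1=x_0+\varepsilon u+o(\varepsilon),\qquad y_1:=P_Cw_1=y_0+\varepsilon v+o(\varepsilon).$$
For $i=0,1$, prescribe
$$R_1y_i=(z_i-b_1y_i)/a_1,\qquad R_2x_i=(w_i-b_2x_i)/a_2.$$
For small $\varepsilon$, these two-point mappings have Lipschitz constants less than one. Extend each to $H$, affinely along the line through its two points and constantly in the orthogonal directions. With $F_j=(I-R_j)/(2\zeta_j)$, both $(x_0,y_0)$ and $(x_1,y_1)$ solve (2.1).

If their midpoint $(\bar x,\bar y)$ is not a solution, we are done. Otherwise, $b_1\bar y+a_1R_1\bar y-\bar x$ belongs to $N_C(\bar x)$, all of whose elements are orthogonal to $x_1-x_0$. Add
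$$\delta\min\{\|y-y_0\|,\|y-y_1\|\}\,(x_1-x_0)$$
to $R_1y$, with $\delta>0$ small. This preserves nonexpansiveness and the two solutions, but destroys that orthogonality. The midpoint is then not a solution. □

**Theorem 3.1** *Let $C$ be a closed convex subset of a real Hilbert space with $2\le\dim C\le\infty$. The following are equivalent:*

1. *$a_1a_2\le1+c(C)(1-a_1)(1-a_2)$;*
2. *$b_1b_2<1$ and $M$ is nonexpansive for $\|\cdot\|_a$;*
3. *$\mathrm{GSVI}(C,F_1,F_2)$ is convex for all $\zeta_j$-ism mappings $F_j:C\to H$.*

*If these conditions hold and $C$ is bounded, then (1.1) always has a solution.*

*Proof* Lemma 2.1 and Proposition 3.3 give (1)⇒(2). Under (2), the solution set is the fixed point set of the nonexpansive mapping $W$. This gives (3) and the existence statement. Proposition 3.5 gives (3)⇒(1). □

**Remark 3.1** The constant $c(C)$ is easy to compute for standard sets.

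(a) For a box, or an order interval in $L^2$, the space $E_x$ consists of the functions vanishing wherever $x$ attains a bound. The projections $\Pi_x$ commute, so $c(C)=0$ unless $C$ is affine. Half-spaces also have $c(C)=0$.

(b) Two distinct hyperplanes $E_x,E_y$ at an acute angle $\theta$ contribute $\cos\theta$. Thus balls of dimension at least two have $c(C)=1$, and a parallelogram with acute angle $\theta$ has $c(C)=\cos\theta$.

(c) In finite dimensions, $c(C)<1$ exactly for polyhedra. Indeed, a polyhedron has finitely many spaces $E_x$. Conversely, within its affine hull, $C$ is the intersection of its supporting half-spaces at smooth boundary points [11, Theorem 18.8]. If there are infinitely many, their unit normals accumulate, and the observation in (b) gives $c(C)=1$.

(d) For the simplex of mixed strategies on $n\ge3$ actions,
$$c(C)=\frac{n-1}{n+1}\ \ (n\text{ odd}),\qquad c(C)=\sqrt{\frac{n-2}{n+2}}\ \ (n\text{ even}).$$
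To see this, let two supports share $k\ge1$ actions and have $i,j\ge1$ further actions. Vectors with zero sum supported on one of these three blocks contribute only the cosines $0$ and $1$. The remaining vectors, constant on blocks, give $\sqrt{ij/((i+k)(j+k))}$. This is largest for $k=1$, $i+j=n-1$ and $|i-j|\le1$. Disjoint or nested supports contribute nothing.

**Theorem 3.2** *Suppose that (1.2) holds and $\Omega=\Xi\cap\mathrm{Fix}(V)\ne\emptyset$. From every starting point, the sequence $(x_n,y_n)$ of (3.1) converges strongly to $(x^*,Qx^*)$, where $x^*\in\Omega$ is the unique solution of*
$$\langle Bx^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.$$

*Proof* The first two lines of (3.1) define a mapping $U:H\times H\to C\times C$. By Proposition 3.3 it is nonexpansive for $\|\cdot\|_a$, and $\mathrm{Fix}(U)=\{(x,Qx):x\in\Omega\}$.

Put $\mathbf B(x,y)=(Bx,\lambda(y-Qx))$. The mapping $Q$ is Lipschitz with constant $L=1+2a_2$, so $\mathbf B$ is Lipschitz. If $w,\tilde w\in C\times C$ and $w-\tilde w=(u,v)$, then
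$$\langle\mathbf Bw-\mathbf B\tilde w,w-\tilde w\rangle_a\ge a_2\eta\|u\|^2+a_1\lambda(\|v\|^2-L\|u\|\|v\|)\ge\tfrac12a_2\eta\|u\|^2+\tfrac12a_1\lambda\|v\|^2.$$
Thus Lemma 2.5 applies. The second component of $\mathbf B$ vanishes on $\mathrm{Fix}(U)$, so the limiting inequality is the stated one. □

**Remark 3.2** To recover the problem of [2], take $B=\mu F-\gamma f$ in the notation of that paper. Let $V$ be the average of its equilibrium resolvent $T_r$, the mappings $P_C(I-\eta_kA_k)$, the mappings $S_i$, and $\xi I+(1-\xi)T$. Theorem 3.2 assumes that (2.5) is solved exactly. That system is linear for affine sets, and splits into pairs of scalar piecewise linear equations for boxes.

**Remark 3.3** Relaxing $G$ would not cover the whole range. Take $C=\mathbb R^2=\mathbb C$, $a_1=3$ and $a_2=1/2$, so that (1.2) holds. Let $R_1$ and $R_2$ be multiplication by $e^{-i\pi/4}$ and $i$. Then $G$ is multiplication by $3/\sqrt2-1-i$, whose real part exceeds one. Hence $(1-t)I+tG$ expands distances for every $t>0$.

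We now determine what the system can express outside the range. Write
$$\rho(x,y)=\|x-P_C(y-\nu_1F_1y)\|+\|y-P_C(x-\nu_2F_2x)\|$$
for its residual. For $K\subset\mathbb R^d$ and a finite measure $\mu$, let $L^2(\mu;K)$ be the set of square-integrable functions with values in $K$. Counting measure on $n$ points gives $K^n$.

**Theorem 3.3** *Let $K\subset\mathbb R^d$ be a polyhedron with $\dim K\ge2$ and $\Delta(c(K))<0$. There are $x_0,y_0\in K$, vectors $u\ne0$ and $v$, and a constant $\Lambda$, depending only on $K,a_1,a_2$, with the following property.*

*Let $\mu$ be a finite measure and $C=L^2(\mu;K)$. Let $D\subset\{\omega\in L^2(\mu):|\omega|\le1\}$ be nonempty, closed and convex, and let $\Phi:D\to D$ be $\ell$-Lipschitz with $\ell\ge1$. Then there are $\zeta_j$-ism mappings $F_j$, each given by a formula using $\Phi$ and $P_D$ at most once, such that*
$$\mathrm{GSVI}(C,F_1,F_2)=\{(x_0+\omega u,\ y_0+\omega v):\omega\in\mathrm{Fix}(\Phi)\}.$$
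*Moreover, an affine mapping followed by $P_D$ sends each $(x,y)\in C\times C$ to a point $\omega$ with $\|\omega-\Phi\omega\|\le\Lambda\ell\,\rho(x,y)$.*

*Proof* If $b_1b_2\ge1$, then both $a_j>1$, and we replace $a_j$ by $\min\{a_j,3/2\}$. This only increases the required constants $\zeta_j$, and $\Delta(c(K))<0$ persists by Lemma 2.1. So we may assume $b_1b_2<1$.

Apply Proposition 3.4 to $K$, and set
$$q=(u-b_1\Pi_{x_0}v)/a_1,\qquad p=(v-b_2\Pi_{y_0}u)/a_2.$$
Choose $\delta_0\in(0,1]$ with $(1+\delta_0)|q|\le|v|$ and $(1+\delta_0)|p|\le|u|$.

Take $m,n$ in the relative interiors of $N_K(x_0),N_K(y_0)$, respectively. Define $p_0,q_0$ by
$$b_1y_0+a_1q_0=x_0+m,\qquad b_2x_0+a_2p_0=y_0+n,$$
so that $M(p_0,q_0)=(x_0,y_0)$. Since $K$ is polyhedral, $P_K$ is affine near $x_0+m$ and near $y_0+n$, with linear parts $\Pi_{x_0}$ and $\Pi_{y_0}$. By continuity, a small increment $(p',q')$ of the argument of $M$ produces an increment $(u',v')$ satisfying
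$$u'=\Pi_{x_0}(b_1v'+a_1q'),\qquad v'=\Pi_{y_0}(b_2u'+a_2p').$$
This linear system is uniquely solvable, because $b_1b_2<1$ and the eigenvalues of $\Pi_{x_0}\Pi_{y_0}$ lie in $[0,1]$. Its solution for $(p,q)$ is $(u,v)$. Let $(\hat u,\hat v)$ be its solution for $(p,0)$. After scaling all six vectors by a small common factor, we have
$$M(p_0+\beta p,\,q_0+\alpha q)=(x_0,y_0)+\alpha(u,v)+(\beta-\alpha)(\hat u,\hat v),\qquad|\alpha|,|\beta|\le1.\tag{3.6}$$
On $C=L^2(\mu;K)$ the mapping $M$ acts pointwise, so (3.6) also holds for functions $\alpha,\beta$ bounded by one.

We bring the Lipschitz constant of $\Phi$ close to one by the familiar device of relaxation (see [9]). Put $\delta=\delta_0/\ell$ and
$$S=((1-\delta)I+\delta\Phi)P_D.$$
This mapping is $(1+\delta_0)$-Lipschitz, takes values in $D$, and has the same fixed points as $\Phi$.

Below, $O(\rho)$ denotes an error in $L^2$ norm with a constant depending only on $K,a_1,a_2$. For any choice of $R_1,R_2$,
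$$(x,y)=W(x,y)+O(\rho).\tag{3.7}$$
Indeed, the right sides $(\tilde x,\tilde y)$ of (2.1) satisfy
$$(\tilde x,\tilde y)=M\bigl(R_2x+b_2(x-\tilde x)/a_2,\ R_1y+b_1(y-\tilde y)/a_1\bigr),$$
and $M$ is Lipschitz. We distinguish two cases according to $k=\langle\hat u,u\rangle/|u|^2$.

*Case $k<1$.* Let $\chi$ be truncation to $[-1,1]$. Taking inner products pointwise, define
$$\xi=\frac{\langle x-x_0,u\rangle}{|u|^2},\quad\theta=\frac{\langle y-y_0,v\rangle}{|v|^2},\quad R_1y=q_0+S(\theta)q,\quad R_2x=p_0+\chi(\xi)p.$$
Both $R_j$ are nonexpansive. With $\alpha=S(\theta)$, equations (3.6) and (3.7) give
$$\xi-k\chi(\xi)=\alpha-k\chi(\alpha)+O(\rho).$$
The function $t\mapsto t-k\chi(t)$ has slope at least $\min\{1,1-k\}>0$. Hence $\xi=\alpha+O(\rho)$ and $\chi(\xi)=\alpha+O(\rho)$. Using (3.6) and (3.7) again,
$$(x,y)=(x_0,y_0)+S(\theta)(u,v)+O(\rho),\qquad\theta=S(\theta)+O(\rho).\tag{3.8}$$

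*Case $k\ge1$.* Now $|\hat u|\ge|u|$. Define
$$\theta=\frac{\langle x-x_0,\hat u\rangle}{|\hat u|^2},\qquad R_1y=q_0,\qquad R_2x=p_0+S(\theta)p.$$
Again both $R_j$ are nonexpansive. Apply (3.6) with $\alpha=0$ and $\beta=S(\theta)$, and rename $(\hat u,\hat v)$ as $(u,v)$. This gives (3.8).

In either case put $F_j=(I-R_j)/(2\zeta_j)$ and $\omega=P_D\theta$. Since $S(\theta)\in D$,
$$\delta\|\omega-\Phi\omega\|=\|\omega-S(\theta)\|\le\|\theta-S(\theta)\|=O(\rho).$$
This proves the estimate. For $\rho=0$, (3.8) shows that every solution has the stated form. Conversely, if $\omega\in\mathrm{Fix}(\Phi)$, then (3.6) shows that $(x_0,y_0)+\omega(u,v)$ belongs to $C\times C$ and is fixed by $W$. □

**Corollary 3.1** *Let $K$ be a polyhedron of dimension at least two.*

1. *If (1.2) fails for $K$, then the set of mixed Nash equilibria of every two-person game with $n$ pure strategies in total is affinely isomorphic to $\mathrm{GSVI}(K^n,F_1,F_2)$, with $\zeta_j$-ism mappings $F_j$ built explicitly from the payoff matrices.*
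2. *If (1.2) holds for $K$, then no disconnected equilibrium set is even a continuous image of such a solution set on any power of $K$.*
3. *If $K$ is bounded, then (1.1) on $L^2([0,1];K)$ is solvable for all $\zeta_j$-ism mappings $F_j$ if and only if (1.2) holds for $K$.*

*Proof* Let $A_1,A_2$ be the payoff matrices and $D$ the product of the two strategy simplices. The equilibria are the fixed points of
$$\Phi(\omega_1,\omega_2)=P_D(\omega_1+A_1\omega_2,\ \omega_2+A_2^{\mathsf T}\omega_1).$$
Thus Theorem 3.3 gives (1).

If (1.2) holds for $K$, the inequality of Proposition 3.3 for $M$ can be summed or integrated. Hence $W$ is nonexpansive for every set $L^2(\mu;K)$ with $\mu$ finite. This proves (2) and the sufficiency in (3).

For the necessity in (3), we use the theorem of Lin and Sternfeld [12]: every noncompact closed convex subset of a Banach space admits a Lipschitz self-mapping without fixed points. Apply Theorem 3.3 to such a mapping of $D=\{\omega\in L^2[0,1]:|\omega|\le1\}$. □
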